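\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Absolutely continuous copulas supported below an increasing opposite symmetric curve: a short proof by a functional equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the theorem of Bj\"ornham, Br\"annstr\"om and Persson on absolutely continuous copulas with support $v\leq H(u)$. Here $H$ is an increasing bijection of $[0,1]$ with $H(u)>u$ on $(0,1)$, whose graph is symmetric about the opposite diagonal. The proof rests on one functional equation, obtained by evaluating a double integral in both orders. The four cases defining the copula then merge into a single formula on the support. No differentiability of $H$ is used. Monotonicity of $H$, tacit in the original statement, is shown to be necessary.
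\end{abstract}

\section{Introduction and main results}\label{sec:intro}
The theorem considered here grew out of a simulation problem, which Bj\"ornham, Br\"annstr\"om and Persson \cite{BBP} met in toxicological probit modeling:

\begin{problem}\label{prb:normal}
For $\Delta>0$, find an explicit probability density on the half--plane $y\leq x+\Delta$ whose two marginals are standard normal.
\end{problem}

Their solution is phrased in terms of copulas, so we first recall the terminology; see \cite{Nelsen} for background. A \emph{copula} is the distribution function $C(u,v)=P\{U\leq u,V\leq v\}$, $(u,v)\in[0,1]^2$, of a pair of random variables that are both uniform on $[0,1]$. It is \emph{absolutely continuous} if $(U,V)$ has a density. Every copula is continuous and equals $\min(u,v)$ on the boundary of the square.

With $\Phi$ the standard normal distribution function, the substitution $u=\Phi(x)$, $v=\Phi(y)$ turns Problem~\ref{prb:normal} into the search for a copula density supported on $v\leq H(u)$, where
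\begin{equation}\label{eqn:GaussH}
H(u)=\Phi(\Phi^{-1}(u)+\Delta).
\end{equation}
This region is invariant under the reflection $(u,v)\mapsto(1-v,1-u)$. The corresponding property of copulas comes from \cite{DDU}.

\begin{definition}
We call a copula $C$ \emph{opposite symmetric} when
\begin{equation}\label{eqn:opp}
C(u,v)=C(1-v,1-u)+u+v-1,\quad (u,v)\in[0,1]^2.
\end{equation}
\end{definition}

Our purpose is to give a short proof of the following result, \cite[Theorem 1.4]{BBP}.

\begin{theorem}\label{thm:main}
Let $H$ be an increasing bijection of $[0,1]$ with
\begin{equation}\label{eqn:Hcond}
H(u)+H^{-1}(1-u)=1\quad\text{and}\quad H(u)\geq u,\quad u\in[0,1].
\end{equation}
Let $u_0\in(0,1/2)$ satisfy $H(u_0)=1-u_0$, and suppose that
\begin{equation}\label{eqn:finite}
\int_{u_0}^u\frac{dz}{H(z)-z}<\infty,\quad u\in[u_0,1),
\end{equation}
\begin{equation}\label{eqn:infinite}
\lim_{u\nearrow1}\int_{u_0}^u\frac{dz}{H(z)-z}=\infty.
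\end{equation}
For $0<v\leq1-u_0$ and $u_0\leq u<1$ put
\begin{equation}\label{eqn:G}
G(v)=\exp\left(-\int_{u_0}^{1-v}\frac{dz}{H(z)-z}\right),
\end{equation}
\begin{equation}\label{eqn:KF}
K(u)=\frac{H(u)-u}{G(1-u)}-1+2u_0,\qquad F(u)=(1-2u_0)(1-G(1-u)).
\end{equation}
Let $C=\min(u,v)$ on the boundary of the unit square, and for $0<u,v<1$ define $C$ as follows.
\begin{enumerate}
\item For $u\leq u_0$ and $v\leq H(u)$,
\begin{equation}\label{eqn:C1}
C(u,v)=H^{-1}(v)+\bigl(K(1-v)-K(1-H(u))\bigr)G(v).
\end{equation}
\item For $u\leq u_0$ and $H(u)<v\leq1-u$,
\begin{equation}\label{eqn:C2}
C(u,v)=u.
\end{equation}
\item For $u>u_0$ and $v\leq1-u$,
\begin{equation}\label{eqn:C3}
C(u,v)=H^{-1}(v)+\bigl(K(1-v)+F(u)\bigr)G(v).
\end{equation}
\item For $u+v>1$, use (\ref{eqn:opp}).
\end{enumerate}
Then $C$ is a copula, it is opposite symmetric and absolutely continuous, and its density is supported on $v\leq H(u)$.
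\end{theorem}

The statement in \cite{BBP} says only that $H$ is bijective. The proof there goes through \cite[Theorem 5.1]{BBP}, which takes $H$ to be strictly increasing, and continuously differentiable on $(0,u_0)$. We need no differentiability. We have added the word ``increasing'', and this loses nothing, since the conclusion fails for every other bijection (Proposition~\ref{pro:monotone}). We have also spelled out the boundary values, which are forced for a copula.

The idea is to use formula (\ref{eqn:G}) on all of $(0,1)$, instead of stopping at $1-u_0$. We show that the extended function satisfies
\[
(1-2u_0)\,G(1-u)\,G(H(u))=H(u)-u.
\]
This one equation shows both that $(1-2u_0)G'(1-u)G'(v)$, restricted to $v\leq H(u)$, has uniform marginals, and that its distribution function is $C$. In particular, throughout the part of the open square where $v\leq H(u)$,
\[
C(u,v)=v-(1-2u_0)\,G(1-u)\,G(v).
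\]

The functional equation is derived in Section~\ref{sec:equation}, and the proof of Theorem~\ref{thm:main} closes Section~\ref{sec:support}. These two sections contain the whole argument and use only calculus. Section~\ref{sec:comparison} compares it with earlier methods, and identifies the density with one found by Kellerer \cite{Kellerer}. Section~\ref{sec:sampling} gives a sampling formula, and Section~\ref{sec:monotone} treats non--monotone $H$.

\begin{example}\label{exm:Gauss}
Let $H$ be an increasing bijection satisfying (\ref{eqn:Hcond}), with $H(u)>u$ on $(0,1)$. Then the solution $u_0$ of $H(u_0)=1-u_0$ lies in $(0,1/2)$, condition (\ref{eqn:finite}) holds by continuity, and (\ref{eqn:infinite}) holds because $H(z)-z\leq1-z$. The function (\ref{eqn:GaussH}) is of this kind, since $\Phi(-x)=1-\Phi(x)$. If $(U,V)$ has the resulting copula $C$, the density of $(\Phi^{-1}(U),\Phi^{-1}(V))$ solves Problem~\ref{prb:normal}. This is the solution in \cite[Example 1.5]{BBP}.
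\end{example}

\section{A functional equation for curves with opposite symmetry}\label{sec:equation}
In Sections \ref{sec:equation}--\ref{sec:sampling} the hypotheses of Theorem~\ref{thm:main} are in force. Write
\[
c=1-2u_0>0,\qquad h=H^{-1}.
\]
Being increasing bijections, $H$ and $h$ are continuous. Taking $u=1-v$ in (\ref{eqn:Hcond}) gives
\begin{equation}\label{eqn:sym}
H(1-v)=1-h(v).
\end{equation}

\begin{lemma}\label{lem:G}
We have $H(z)>z$ on $(0,1)$. Formula (\ref{eqn:G}) defines a positive, continuously differentiable function on $(0,1)$, with $G(0+)=0$, $G'>0$ and
\begin{equation}\label{eqn:logG}
\frac{G'(1-u)}{G(1-u)}=\frac1{H(u)-u},\qquad \frac{G'(v)}{G(v)}=\frac1{v-h(v)}.
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $H(a)=a$ with $0<a<1$. By (\ref{eqn:sym}), $1-a$ is a fixed point too, so we may take $a\geq1/2>u_0$. Then $0\leq H(z)-z\leq a-z$ for $z<a$, which contradicts (\ref{eqn:finite}) at $u=a$. Hence the integrand in (\ref{eqn:G}) is positive and continuous on $(0,1)$, and differentiation gives the first formula in (\ref{eqn:logG}). The second is the first at $u=1-v$, by (\ref{eqn:sym}). Finally, $G(0+)=0$ is (\ref{eqn:infinite}).
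\end{proof}

\begin{lemma}\label{lem:key}
For $0<u<1$,
\begin{equation}\label{eqn:key}
c\,G(1-u)\,G(H(u))=H(u)-u.
\end{equation}
\end{lemma}

\begin{proof}
Let $0<a<b<1$. The function $(t-z)^{-2}$ is continuous on the compact set
\[
\{a\leq z\leq b,\ H(z)\leq t\leq H(b)\}=\{H(a)\leq t\leq H(b),\ a\leq z\leq h(t)\},
\]
where $t\geq H(z)>z$. Integrating it over this set in the two orders gives
\[
\int_a^b\left(\frac1{H(z)-z}-\frac1{H(b)-z}\right)dz
=\int_{H(a)}^{H(b)}\left(\frac1{t-h(t)}-\frac1{t-a}\right)dt.
\]
Evaluate both sides by (\ref{eqn:logG}) and exponentiate:
\[
\frac{G(1-a)}{G(1-b)}\cdot\frac{H(b)-b}{H(b)-a}
=\frac{G(H(b))}{G(H(a))}\cdot\frac{H(a)-a}{H(b)-a}.
\]
Thus $(H(u)-u)/\bigl(G(1-u)G(H(u))\bigr)$ has the same value at $a$ and $b$, so it is constant. Its value at $u_0$ is $c$, since $H(u_0)=1-u_0$ and $G(1-u_0)=1$.
\end{proof}

\section{Absolutely continuous copulas with prescribed support}\label{sec:support}
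We first build a copula from $G$ alone, and then recognize it as $C$.

\begin{theorem}\label{thm:product}
Under the hypotheses of Theorem~\ref{thm:main}, the function
\begin{equation}\label{eqn:p}
p(u,v)=c\,G'(1-u)\,G'(v)\,\mathbf 1_{\{v\leq H(u)\}},\quad 0<u,v<1,
\end{equation}
is the density of an opposite symmetric copula $C^*$. For $0<u,v<1$,
\begin{equation}\label{eqn:Cstar}
C^*(u,v)=\begin{cases}v-c\,G(1-u)\,G(v)&\text{if }v\leq H(u),\\ u&\text{if }v>H(u).\end{cases}
\end{equation}
\end{theorem}

\begin{proof}
By Lemmas \ref{lem:G} and \ref{lem:key}, $p\geq0$ and
\begin{equation}\label{eqn:marginal}
\int_0^1p(u,v)\,dv=c\,G'(1-u)\,G(H(u))=\frac{c\,G(1-u)\,G(H(u))}{H(u)-u}=1.
\end{equation}
So $p$ is the density of a pair $(U,V)$ with $U$ uniform. By (\ref{eqn:sym}), the inequality $1-u\leq H(1-v)$ is equivalent to $v\leq H(u)$, whence $p(1-v,1-u)=p(u,v)$. Thus $(1-V,1-U)$ has the same distribution as $(U,V)$. In particular $V$ is uniform, so the distribution function $C^*$ of $(U,V)$ is a copula. It is opposite symmetric, because
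\[
C^*(1-v,1-u)=P\{U\geq u,\,V\geq v\}=1-u-v+C^*(u,v).
\]
If $v>H(u)$, then almost surely $U\leq u$ implies $V\leq H(U)<v$, so $C^*(u,v)=u$. If $v\leq H(u)$, the rectangle $(u,1)\times(0,v]$ lies below the graph of $H$, so
\[
v-C^*(u,v)=c\int_u^1G'(1-z)\,dz\int_0^vG'(t)\,dt=c\,G(1-u)\,G(v).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It suffices to show that $C=C^*$ in the open square. By (\ref{eqn:KF}) and (\ref{eqn:sym}),
\begin{equation}\label{eqn:K}
K(1-v)=\frac{v-h(v)}{G(v)}-c,\quad 0<v\leq1-u_0.
\end{equation}
For $u\leq u_0$ we may take $v=H(u)$ here, and (\ref{eqn:key}) gives $-K(1-H(u))=c-c\,G(1-u)$. For $u>u_0$ the same expression is $F(u)$. Therefore (\ref{eqn:C1}) and (\ref{eqn:C3}) both read
\[
C(u,v)=h(v)+\left(\frac{v-h(v)}{G(v)}-c\,G(1-u)\right)G(v)=v-c\,G(1-u)\,G(v).
\]
In both cases $v\leq H(u)$; in case 3 this is because $v\leq1-u<1-u_0<H(u)$. Hence (\ref{eqn:Cstar}) gives $C=C^*$ in cases 1 and 3, and its second line gives case 2. These cases cover $u+v\leq1$. Case 4 follows, since $C^*$ satisfies (\ref{eqn:opp}).
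\end{proof}

\section{Comparison with other methods}\label{sec:comparison}
The original proof \cite[Theorems 3.1, 5.1 and 5.2]{BBP} starts from a piecewise density containing two unspecified functions, and integrates it over seven regions. The marginal condition becomes a differential equation, which is solved with an integrating factor and an integration by parts. A further identity is needed to determine the sign of the density, and Theorem~\ref{thm:main} is obtained by specialization. The derivative $H'$ enters throughout. That method also produces other copulas with the same support, which we do not treat. For Theorem~\ref{thm:main}, extending $G$ removes these steps: the density is a single product on its support, its sign is evident, and the marginal condition is the one line (\ref{eqn:marginal}). We keep from \cite{BBP} the use of the reflection to get the second marginal from the first.

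The density (\ref{eqn:p}) itself is older than \cite{BBP}. Kellerer \cite[Theorem 3.6]{Kellerer} determined which pairs of distributions are the marginals of a product measure restricted to $x\leq y$, and found that measure by solving a Volterra--type equation. We rely on the account in \cite[Remark 1.4]{Ley}. For the ordered pair $(V,H(U))$, whose marginal distribution functions are $t$ and $h(t)$, his formula gives the copula density
\begin{equation}\label{eqn:Kellerer}
\frac1{v-h(v)}\exp\left(-\int_v^{H(u)}\frac{dt}{t-h(t)}\right)=\frac{G'(v)}{G(H(u))},\quad v<H(u).
\end{equation}
By (\ref{eqn:marginal}) this is $p(u,v)$. So the copula of Theorem~\ref{thm:main} is that of Kellerer's coupling, an identification we have not seen recorded. Under finite entropy assumptions, the same coupling is the maximum entropy distribution with ordered marginals of Butucea, Delmas, Dutfoy and Fischer \cite{BDDF18} and of Arnold, Molchanov and Ziegel \cite{AMZ}. Restricted product measures are also the standard model for truncated data \cite{Woodroofe}.

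These works suggest a second route to Theorem~\ref{thm:main}. The shortest verification of the marginals that we know of in them is \cite[Section 3]{BDDF15}, for symmetric copulas with a given diagonal section $\delta$. It evaluates three integrals involving $\delta'$ and powers of $t-\delta(t)$. To reach (\ref{eqn:Kellerer}) one must then pass to order statistics and change variables by the average of the marginal distribution functions \cite[Section 3]{BDDF18}. Even with (\ref{eqn:Kellerer}) granted, it remains to identify the result with $C$, and equating (\ref{eqn:Kellerer}) with the mixed derivative of (\ref{eqn:C3}) is exactly (\ref{eqn:key}) for $u>u_0$. So this route needs the functional equation as well, while Section~\ref{sec:support} shows that the equation makes the preceding construction unnecessary.

A factorization analogous to (\ref{eqn:key}) appears in \cite[equations (10) and (12)]{BDDF15}. What is particular to our argument is that both factors come from one continuously differentiable function, and that the factorization is proved without differentiating the curve or integrating against it. The device in Lemma~\ref{lem:key} is a weighted form of the classical area argument for the integral of an inverse function, familiar from Young's inequality.

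Finally, the mere existence of an absolutely continuous copula with $C(u,H(u))=u$ follows from recent work of Ouyang and Zhang \cite[Corollary 2]{OZ}. They use a decomposition of measures and a countable rectangular patchwork, and do not obtain the formulas of Theorem~\ref{thm:main}.

\section{Sampling}\label{sec:sampling}
The conditional distribution used for sampling in \cite[Corollary 6.1]{BBP} is listed in six cases. For the copula of Theorem~\ref{thm:main}, the extended $G$ reduces this to one formula.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:main}, let $U,T$ be independent and uniform on $(0,1)$, and put
\[
V=G^{-1}\bigl(T\,G(H(U))\bigr).
\]
Then $(U,V)$ has distribution function $C$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:G}, $G$ maps $(0,H(u))$ increasingly onto $(0,G(H(u)))$. Given $U=u$, the variable $V$ therefore has density $G'(v)/G(H(u))$ on $(0,H(u))$. This equals $p(u,v)$ by (\ref{eqn:marginal}).
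\end{proof}

\section{Necessity of monotonicity}\label{sec:monotone}
This section is not used in the proof of Theorem~\ref{thm:main}. It shows that the theorem covers every bijection for which the conclusion is true.

\begin{proposition}\label{pro:monotone}
Let the bijection $H$ satisfy all hypotheses of Theorem~\ref{thm:main} except possibly monotonicity. If the formulas of that theorem are well defined and give a copula $C$, then $H$ is increasing.
\end{proposition}

\begin{proof}
By (\ref{eqn:Hcond}), $H(1)=1$ and $H(0)=0$. Since (\ref{eqn:C1}) evaluates $K$ at $1-H(u)$, we have $0<H(u)\leq1-u_0$ for $0<u\leq u_0$. Equations (\ref{eqn:sym}) and (\ref{eqn:K}) do not use monotonicity. So for $0<u\leq u_0$ and $0<v\leq1-u_0$, cases 1 and 2 say that
\begin{equation}\label{eqn:A}
C(u,v)=\begin{cases}v-A(u)G(v)&\text{if }v\leq H(u),\\u&\text{if }v>H(u),\end{cases}
\qquad A(u)=\frac{H(u)-u}{G(H(u))}.
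\end{equation}
On $(0,1-u_0)$ the function $G$ is positive and locally absolutely continuous, and $G'(v)/G(v)=1/(v-h(v))$ almost everywhere. We claim:
\begin{itemize}
\item[$(*)$] For no real $a$ is $(v-a)/G(v)$ constant on an open subinterval of $(0,1-u_0)$.
\end{itemize}
Indeed, differentiation would give $h(v)=a$ almost everywhere on the subinterval, whereas $h$ is injective.

Suppose that $0<a<b\leq u_0$ and $H(a)>H(b)$, and let $H(b)<v<H(a)$. Then $C(b,v)=b$. For a copula, $u-C(u,v)$ is nonnegative and nondecreasing in $u$, so $C(a,v)=a$. Now (\ref{eqn:A}) gives $(v-a)/G(v)=A(a)$, contrary to $(*)$. Thus $H$ is increasing on $[0,u_0]$.

Suppose next that this restriction of $H$ jumps at some $a\in[0,u_0]$. Let $I=(H(a-),H(a+))$, with the conventions $H(0-)=0$ and $H(u_0+)=1-u_0$. For $v\in I$ we have $C(a,v)=a$, by letting $u\nearrow a$ in (\ref{eqn:A}), or trivially if $a=0$. Also by (\ref{eqn:A}), the ratio $(v-C(u,v))/G(v)$ is independent of $v\in I$ when $a<u\leq u_0$, and when $u=a=u_0$. By continuity of $C$ this holds at $u=a$ in every case, again contrary to $(*)$.

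Hence $H$ maps $[0,u_0]$ increasingly onto $[0,1-u_0]$. Then $H(u)=1-h(1-u)$ is increasing on $[u_0,1]$ as well.
\end{proof}

\begin{remark}
The other hypotheses do not imply monotonicity. Take $H$ as in Example~\ref{exm:Gauss} and $0<a<b<u_0$ with $b<H(a)$. Interchange its values at $a$ and $b$, and its values at $1-H(a)$ and $1-H(b)$. The new bijection still satisfies (\ref{eqn:Hcond}), and $u_0$ and the integrals are unchanged. So monotonicity has to be read into the statement in \cite{BBP}.
\end{remark}

\end{document}
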